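# Superexponentially many inequivalent initializations to avoid barren plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A careful choice of initial parameters can keep a deep variational circuit off a barren plateau. Kulshrestha *et al.* recently showed that a layered $n$-qubit ansatz of depth $L$ has exponentially many such Gaussian initializations of width $\Theta(1/\sqrt L)$, and they exhibited $2^{n-1}$ inequivalent ones for MaxCut. Here we determine how many there are. For the $CZ$-ladder ansatz and any extensive local Hamiltonian, we construct $\exp[\Omega(nL\log L)]$ initializations of the same width, at every depth from a large constant to an exponential in $n$. Each has loss variance $\Omega(n)$, and any two induce expected observables that differ by $\Omega(n)$ in operator norm. For bounded-degree Hamiltonians, this count is optimal up to the constant in the exponent, among all initializations with independent parameters. We also strengthen the variance guarantee for arbitrary diagonal entanglers: only a constant number of wires need a special initialization, and its width can grow to order $\sqrt{\log n/L}$.

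## I. Introduction

A parametrized quantum circuit (PQC) can only be trained if its loss varies enough to be resolved with polynomially many measurements. Deep circuits with uniformly random parameters usually fail this test, as their loss concentrates exponentially in the number of qubits. This is the barren plateau phenomenon [2, 3].

One remedy is to restrict the ansatz, often at the price of classical simulability [4]. Another is to keep the ansatz and change the starting point [5]. For hardware-efficient circuits of depth $L$, Gaussian or uniform angles of width $\Theta(1/\sqrt L)$ around zero give inverse-polynomial gradients [6, 7]. Related guarantees cover Gaussian mixtures [8], small patches around any point with curvature [9], and non-linear losses [10]. Barren landscapes can also contain exponentially many poor approximate minima surrounded by large gradients [11].

Kulshrestha *et al.* [1] drew attention to the number of available choices. Their Theorem 3 states that every angle can be centered at either $0$ or $\pi$ while the loss variance stays inverse-polynomial. This gives $2^{3nL}$ centers, many of which are equivalent. They exhibit $2^{n-1}$ inequivalent initializations for MaxCut, and we will see that with $CZ$ entanglers their family never has more than $4^n$. It is then natural to ask whether depth creates new inequivalent choices, given that the width of the distribution blurs what a deep circuit does.

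In this work we show that it creates as many as parameter counting permits. At width $\Theta(1/\sqrt L)$, the number of inequivalent barren-plateau-free initializations is

$$
\exp\big[\Theta(nL\log L)\big].
$$

This exceeds even the total number of centers in Ref. [1]. On average, each angle carries $\Theta(\log L)$ bits that survive the averaging over the initialization.

The upper bound is a standard covering argument [12, 13], and our main contribution is the matching construction. The closest counting result we know is that of Zhao *et al.* [12], which is tight up to logarithmic factors for noiseless circuits with freely placed gates. Here the architecture is fixed, every angle is random, the loss must not concentrate, and the logarithm is attained. A classical analogue of that logarithm is the superlinear VC dimension of neural networks [14].

Section II fixes the setting. Section III states our three theorems and illustrates them, and Section IV discusses their scope. All proofs are in the appendices.

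## II. Framework

### A. Parameterized quantum circuit

We use the ansatz of Ref. [1, Theorem 3] on $n$ wires. With $R_\mu(\theta)=e^{-i\theta\sigma_\mu/2}$, it reads

$$
U(\boldsymbol\theta)=U_L\cdots U_1,\qquad
U_l=\Big[\bigotimes_{j=1}^n R_x(\theta_{1,j,l})R_z(\theta_{2,j,l})R_x(\theta_{3,j,l})\Big]V_l , \tag{1}
$$

where the $V_l$ are diagonal unitaries. The *$CZ$ ladder* is the choice $V_l=V=\prod_{j<n}CZ_{j,j+1}$. The loss is

$$
\mathcal L(\boldsymbol\theta)=\langle 0^n|U^\dagger(\boldsymbol\theta)\,O\,U(\boldsymbol\theta)|0^n\rangle .
$$

Throughout, $O=\sum_P o_PP$ is traceless and $k$-local for a constant $k$: its Pauli strings have weight at most $k$. They need not be geometrically local. We write $|O|=\sum_P|o_P|$.

**Definition 1 (Extensive observable).** A term of $O$ is *maximal* if no other term has a support strictly containing its own. The observable is *$\nu$-extensive* if it has at least $\nu n$ maximal terms with pairwise disjoint supports and $|o_P|\ge1$.

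Examples include the Heisenberg and transverse-field Ising models, and MaxCut on any graph with a matching of linear size.

### B. Barren plateaus

An initialization $\gamma$ is a probability distribution for $\boldsymbol\theta$. We call it *barren-plateau-free* if $\mathrm{Var}_\gamma[\mathcal L]\in\Omega(1/\mathrm{poly}(n))$. A *Gaussian initialization of width $\varsigma$* is $\mathcal N(\boldsymbol\theta^*,\varsigma^2\mathbb 1)$ for some center $\boldsymbol\theta^*\in\mathbb R^{3nL}$.

### C. Moment operators and inequivalence

The expected Heisenberg-evolved observable and the expected output state are

$$
\tau_\gamma(O)=\mathbb E_\gamma[U^\dagger OU],\qquad \rho_\gamma=\mathbb E_\gamma\big[U|0^n\rangle\langle0^n|U^\dagger\big].
$$

Reference [1] compares two initializations through the gap $\xi_{\gamma,\gamma'}$, the $\ell_1$ norm of the Pauli coefficients of $\tau_\gamma(O)-\tau_{\gamma'}(O)$. We use a more demanding quantity.

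**Definition 2 (Operator-norm gap).** We define $\Delta_{\gamma,\gamma'}=\|\tau_\gamma(O)-\tau_{\gamma'}(O)\|_\infty$.

This is the largest difference in expected loss that any input state can reveal. Since $\xi_{\gamma,\gamma'}\ge\Delta_{\gamma,\gamma'}$, our lower bounds on $\Delta$ also hold for $\xi$.

Consider now the centers in $\{0,\pi\}^{3nL}$ with $CZ$ entanglers. A shift by $\pi$ is a Pauli gate, and commuting it to the input only changes the signs of some centered Gaussian angles. Hence $\tau_\gamma(O)$ is a Pauli conjugate of its value at center zero. It takes at most $4^n$ values, whatever the depth.

## III. Analytical results

### A. Lower bound on the loss variance

We first show that absence of a barren plateau needs much weaker hypotheses than those of Ref. [1]. The proof is in Appendix B.

**Theorem 1.** *Let the $V_l$ be arbitrary diagonal unitaries, and let $P$ be a maximal term of $O$ with support $A$. Sample the angles on the wires of $A$ independently from $\mathcal N(\theta^*,\varsigma^2)$, with each $\theta^*\in\{0,\pi\}$ and $\varsigma\le1$. Sample the remaining angles from any distribution independent of these. Then*

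$$
\mathrm{Var}[\mathcal L]\ \ge\ o_P^2\,(\varsigma^8/2)^{k}\,e^{-k(2L+1)\varsigma^2}. \tag{2}
$$

For $|o_P|\ge1/\mathrm{poly}(n)$, this is inverse-polynomial whenever $1/\mathrm{poly}(n)\le\varsigma^2\le\mathcal O(\log n/L)$. Theorem 3 of Ref. [1] is the case of polynomial depth in which all $n$ wires are constrained and $\varsigma^2\in\Theta(1/L)$. The freedom on the other wires is related to the null directions of Ref. [11].

Theorem 1 supplies many centers, but it does not show that they are inequivalent. For that, the difference between two deep circuits must survive the average over all their angles.

### B. Superexponentially many initializations

The following is our main result. It is proved in Appendices C–E.

**Theorem 2.** *For every $k$ and $\nu>0$ there are constants $c,C>0$ with the following property. Let $U$ be the $CZ$-ladder ansatz, let $O$ be $k$-local and $\nu$-extensive, and let $\varsigma>0$. Suppose that*

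$$
T=\min\{L,\lfloor c/\varsigma^2\rfloor\}
$$

*satisfies $C\le T\le2^{cn}$. Then there is a family of at least $T^{\,cnT}$ Gaussian initializations of width $\varsigma$ such that:*

*(i) every member has $\mathrm{Var}_\gamma[\mathcal L]\ge c\,n\,\min\{1,L\varsigma^2\}^{2k}\,e^{-CL\varsigma^2}$;*

*(ii) any two members have $\Delta_{\gamma,\gamma'}\ge c\,n\,e^{-CL\varsigma^2}$;*

*(iii) if $L\varsigma^2\le c$, then for any two members the computational-basis distributions of $\rho_\gamma$ and $\rho_{\gamma'}$ have total variation distance at least $1-e^{-cn/\log L}$.*

At width $\varsigma\in\Theta(1/\sqrt L)$ we have $T\in\Theta(L)$. The family then has $\exp[\Omega(nL\log L)]$ members, and both the variances and the pairwise gaps are $\Omega(n)$, uniformly in the depth. Part (iii) concerns the actual input $|0^n\rangle$. At polynomial depth, one draw of the parameters and one measurement shot tell any two given members apart, with error $e^{-\Omega(n/\log n)}$.

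The proof divides the chain into blocks of $\Theta(\log T)$ wires and stores a lookup table in the centers of each block. It rests on three ideas.

1. **Each angle serves many table entries.** An entry is the cosine of a sum of angles, with the sums chosen by a coin-weighing matrix [15, 16]. A block with $G$ angles then has $\Omega(G\log G)$ entries whose linear combinations concentrate as if the entries were independent. This produces the logarithm.
2. **Each query is exposed to noise only briefly.** Gaussian averaging acts as Pauli noise, and a block typically suffers $\Theta(\log T)$ faults. The query is therefore held in a classical code and decoded only while the relevant part of the table is running. No fresh qubits are needed.
3. **The loss sees the table through reserved wires.** The answer flips the signs of some maximal terms of $O$, which gives the gap. Other maximal terms are left alone, which gives the variance.

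### C. Upper bound on the number of initializations

Changing the shapes or widths of the distributions cannot increase the order of the exponent. The next theorem is proved in Appendix F.

**Theorem 3.** *Let each $V_l$ be a product of diagonal nearest-neighbor gates on a chain. Consider a family of initializations, each with independent angles of arbitrary distributions.*

*(i) If all pairs satisfy $\Delta_{\gamma,\gamma'}\ge\varepsilon|O|>0$, the family has at most $\lceil38kL^2/\varepsilon\rceil^{6nL}$ members.*

*(ii) If the states $\rho_\gamma$ have pairwise trace distance at least $\varepsilon>0$, it has at most $\lceil7nL/\varepsilon\rceil^{6nL}$ members.*

Theorems 2 and 3 together give the count.

**Corollary 1.** *Take the $CZ$ ladder and a $k$-local, $\nu$-extensive observable with $|O|\in\mathcal O(n)$. There are constants $c',C'>0$ such that the following holds for every sufficiently small constant $\varepsilon>0$ and all $C'\le L\le2^{c'n}$. The largest family of barren-plateau-free initializations with independent angles and pairwise gaps $\Delta\ge\varepsilon n$ has size $\exp[\Theta(nL\log L)]$. Gaussians of width $\Theta(1/\sqrt L)$ attain this order.*

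**Example 1 (MaxCut at linear depth).** Take $L=n$, $\varsigma\in\Theta(1/\sqrt n)$, and MaxCut on a 3-regular or complete graph. Example 9 of Ref. [1] gives $2^{n-1}$ inequivalent initializations with inverse-polynomial variance. Theorem 2 gives $n^{\Omega(n^2)}$ with variance $\Omega(n)$. By Theorem 3, there are at most $n^{\mathcal O(n^2)}$, even if one only asks for $\Delta\ge1/\mathrm{poly}(n)$.

**Example 2 (Wider Gaussians).** Take $L=n^{\Theta(1)}$ and $\varsigma^2=(\ln n)/(2CL)$, so that $T\in\Theta(L/\log n)$. Theorem 2 still gives $2^{\Omega(nL)}$ initializations, with variances and pairwise gaps in $\Omega(\sqrt n)$.

## IV. Discussion

The parameter space splits into $L^{\Theta(nL)}$ patches of side $1/\sqrt L$. Our results show that a constant power of this number are barren-plateau-free and macroscopically different from one another. Requiring a large variance, and then identifying equivalent choices, thus shortens the description of an initialization by at most a constant factor. The selection problem raised in Ref. [1] keeps growing with depth.

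Theorem 2 has a narrower scope than Theorem 1, as it concerns the $CZ$ ladder and extensive observables. Some assumption on the entanglers is necessary, since for $V_l=\mathbb 1$ the depth plays no role in the count. The theorem is asymptotic, its constants are not optimized, and its tables are found by a probabilistic argument. Optimality refers to $\Delta$ and to trace distance, and we do not claim a matching upper bound for the weaker notion of separation given by $\xi$. Finally, all our statements concern the start of training. How many distinct minima these initializations lead to remains open.

## References

[1] A. Kulshrestha, R. Puig, D. García-Martín, L. Cincio, I. Safro, Z. Holmes, and M. Cerezo, Exponentially many initializations to avoid barren plateaus, arXiv:2606.18515.

[2] J. R. McClean *et al.*, Barren plateaus in quantum neural network training landscapes, Nat. Commun. **9**, 4812 (2018).

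[3] M. Larocca *et al.*, Barren plateaus in variational quantum computing, Nat. Rev. Phys. **7**, 174 (2025).

[4] M. Cerezo *et al.*, Does provable absence of barren plateaus imply classical simulability?, arXiv:2312.09121.

[5] E. Grant, L. Wossnig, M. Ostaszewski, and M. Benedetti, An initialization strategy for addressing barren plateaus in parametrized quantum circuits, Quantum **3**, 214 (2019).

[6] K. Zhang, L. Liu, M.-H. Hsieh, and D. Tao, Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits, arXiv:2203.09376.

[7] Y. Wang, B. Qi, C. Ferrie, and D. Dong, Trainability enhancement of parameterized quantum circuits via reduced-domain parameter initialization, arXiv:2302.06858.

[8] X. Shi and Y. Shang, Avoiding barren plateaus via Gaussian mixture model, arXiv:2402.13501.

[9] H. Mhiri *et al.*, A unifying account of warm start guarantees for patches of quantum landscapes, arXiv:2502.07889.

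[10] S. Lerch *et al.*, IQP Born machines under data-dependent and agnostic initialization strategies, arXiv:2603.14576.

[11] N. A. Nemkov, E. O. Kiktenko, and A. K. Fedorov, Barren plateaus are swamped with traps, arXiv:2405.05332.

[12] H. Zhao *et al.*, Learning quantum states and unitaries of bounded gate complexity, arXiv:2310.19882.

[13] M. C. Caro *et al.*, Generalization in quantum machine learning from few training data, Nat. Commun. **13**, 4919 (2022).

[14] W. Maass, Neural nets with superlinear VC-dimension, Neural Comput. **6**, 877 (1994).

[15] B. Lindström, On a combinatorial problem in number theory, Canad. Math. Bull. **8**, 477 (1965).

[16] D. G. Cantor and W. H. Mills, Determination of a subset from certain combinatorial properties, Canad. J. Math. **18**, 42 (1966).

[17] W. Rudin, Trigonometric series with gaps, J. Math. Mech. **9**, 203 (1960).

[18] V. Heyraud *et al.*, Efficient estimation of trainability for variational quantum circuits, PRX Quantum **4**, 040335 (2023).

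[19] H. Iwakiri and K. Kanno, On universality of hardware-efficient ansatzes, arXiv:2511.03870.

[20] G. Aguilar, S. Cichy, J. Eisert, and L. Bittel, Full classification of Pauli Lie algebras, arXiv:2408.00081.

[21] I. D. Kivlichan *et al.*, Quantum simulation of electronic structure with linear depth and connectivity, Phys. Rev. Lett. **120**, 110501 (2018).

## Appendix A: Gaussian averages

We write $X,Y,Z$ for the Pauli matrices, set $Z_A=\prod_{j\in A}Z_j$, and ignore global phases. Implicit constants depend only on $k$ and $\nu$. Two standard facts will be used.

**Variance.** Let $f$ be a real trigonometric polynomial of independent Gaussian angles of width $\varsigma$. By Gaussian integration by parts, its coefficient on the normalized Hermite polynomial with multi-index $J$ is $\varsigma^{|J|}\,\mathbb E[\partial^Jf]/\sqrt{J!}$. Bessel's inequality gives

$$
\mathrm{Var}[f]\ge\sum_{J\ne0}\frac{\varsigma^{2|J|}}{J!}\big(\mathbb E[\partial^Jf]\big)^2 . \tag{A1}
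$$

**Faults.** A rotation about a Pauli $\sigma$, averaged over $\mathcal N(\theta^*,\varsigma^2)$, is the rotation by $\theta^*$ accompanied by the gate $\sigma$ with probability

$$
p=\tfrac12\big(1-e^{-\varsigma^2/2}\big)\le\varsigma^2/4
$$

(see, e.g., Ref. [18]). We call this event a *fault*. Thus $\tau_\gamma(O)$ and $\rho_\gamma$ are averages of the circuit at its center over independent faults. If a fault flips the sign of a given Pauli string, averaging over that fault multiplies the string by $e^{-\varsigma^2/2}$.

## Appendix B: Proof of Theorem 1

Here we prove Eq. (2). By the law of total variance, we may fix the angles outside $A$.

Consider a rotation about $\sigma$ centered at $0$ or $\pi$, and a Pauli string $Q$. If $Q$ anticommutes with $\sigma$, then

$$
\mathbb E\,\partial_\theta^r\big[e^{i\theta\sigma/2}Qe^{-i\theta\sigma/2}\big]=\pm e^{-\varsigma^2/2}(i\sigma)^rQ . \tag{B1}
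$$

If they commute, the left side is $Q$ for $r=0$ and zero for $r\ge1$.

On each wire $j\in A$, differentiate with respect to $(\theta_{1,j,L},\theta_{2,j,L},\theta_{3,j,L})$ to the following orders. The last column follows the letter through the three gates in the Heisenberg picture.

| Letter of $P$ on $j$ | Orders | Evolution |
|---|---|---|
| $X$ | $(0,1,1)$ | $X\to X\to Y\to Z$ |
| $Y$ | $(0,2,1)$ | $Y\to Y\to Y\to Z$ |
| $Z$ | $(1,2,1)$ | $Z\to Y\to Y\to Z$ |

In each row, the identity and the other two letters are sent to zero. A surviving term of $O$ therefore agrees with $P$ on $A$, and equals $P$ by maximality. It becomes $\pm o_PZ_A$, with at most $3|A|$ factors of $e^{-\varsigma^2/2}$.

The string $Z_A$ commutes with every $V_l$, every $R_z$, and every rotation outside $A$. Each of the remaining $2|A|(L-1)$ rotations multiplies it by $\pm e^{-\varsigma^2/2}$. For our multi-index $J$ we obtain

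$$
|\mathbb E\,\partial^J\mathcal L|\ge|o_P|\,e^{-k(2L+1)\varsigma^2/2}.
$$

Since $|J|\le4k$ and $J!\le2^k$, Eq. (A1) gives the claim. ∎

## Appendix C: Compiling circuits into the $CZ$ ladder

The ladder ansatz is known to be universal [19]. We need a parallel compilation with constant overhead and local errors. We obtain it from Pauli strings of odd weight, using a parity invariant of the kind that appears in the theory of Pauli Lie algebras [20]. A *quarter turn* about a Pauli string $Q$ is the Clifford gate $e^{\pm i\pi Q/4}$.

**Lemma 1.** *Let $Q$ have odd weight and lie in an interval of $w$ wires of a line. Then $Q$ can be conjugated to some $\pm X_j$ by at most $2w$ quarter turns in the interval. Each is about a string supported on one wire or on exactly three consecutive wires.*

*Proof.* A quarter turn about a string $Q'$ that anticommutes with $Q$ sends $Q$ to $\pm iQ'Q$. Suppose the two strings have equal non-identity letters on $u$ wires and different non-identity letters on $v$ wires. Then $v$ is odd, and the new weight is $\mathrm{wt}(Q)+\mathrm{wt}(Q')-2u-v$. So the weight stays odd.

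Let $j$ be the leftmost wire of the support, and suppose $j+2$ is in the interval. We use strings $Q'$ with support $\{j,j+1,j+2\}$. If $Q$ is trivial on both $j+1$ and $j+2$, first apply a $Q'$ that differs from it on $j$. Now $Q$ is nontrivial on some $j'\in\{j+1,j+2\}$. Choose $Q'$ to differ from $Q$ on $j'$ and to agree with it on the other wires of the triple where $Q$ is nontrivial. This clears wire $j$.

Repeating, we confine $Q$ to at most two wires, where it must have weight one. At most one further quarter turn makes its letter $X$. ∎

A *short rotation* is a gate $e^{-i\alpha Q/2}$, where $Q$ has odd weight and lies in an interval of at most $2k+3$ wires. A *step* is a product of short rotations with disjoint intervals. An *idle* step is the identity.

**Lemma 2.** *There is an even constant $d=d(k)$ such that every step is implemented exactly by $d$ consecutive layers, the last two having zero angles. Each fault in these layers is equivalent to a Pauli error just before or just after the step, supported within distance $d$ of the fault.*

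*Proof.* Two layers equal $R'VRV$, with $R,R'$ arbitrary products of single-qubit gates. Since $V^2=\mathbb 1$, they can implement $R'$ or $VRV$. For an interior wire, $VX_jV=Z_{j-1}X_jZ_{j+1}$. After adding single-qubit Clifford basis changes, six layers therefore implement any round of disjoint quarter turns of the kinds in Lemma 1. All their angles can be taken to be multiples of $\pi/2$.

By Lemma 1, a step equals $G^\dagger RG$, where $G$ consists of $\mathcal O(k)$ such rounds and $R$ is a product of $R_x$ gates on different wires. Pad this to a fixed length $d$ with pairs of zero-angle layers. Every gate outside $R$ is Clifford. Move the faults preceding $R$ to the start, and the other faults to the end. They remain Pauli errors, and their supports grow by at most one wire in each direction per layer. ∎

From now on we view the circuit as a sequence of exact steps with Pauli errors between them.

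Suppose some wires are designated *data wires*, with at least one among any $k+1$ consecutive wires. Three consecutive data wires then span at most $2k+3$ wires. Group data wires into consecutive pairs, and on each pair define a *logical qubit* by

$$
\bar X=X\otimes Z,\qquad\bar Y=Y\otimes\mathbb 1,\qquad\bar Z=Z\otimes Z .
$$

A controlled-$Y$ from the second wire to the first identifies the pair with this logical qubit and a spare qubit. In this factorization, every physical Pauli is a logical Pauli times a Pauli on the spare qubit. The state $|00\rangle$ is logical zero, and a computational-basis measurement reveals $\bar Z$.

**Lemma 3.** *A real orthogonal gate on $q$ consecutive logical qubits, tensored with the identity on an adjacent one, is a product of $2^{\mathcal O(q)}$ short rotations supported on their wires.*

*Proof.* The tensor product has determinant one, so it is a product of at most $4^{q+1}$ Givens rotations. Each has a generator $i(|u\rangle\langle v|-|v\rangle\langle u|)$. This is a real combination of logical Pauli strings that flip exactly the bits of $u\oplus v$ and contain an odd number of $\bar Y$'s.

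Two such strings differ at an even number of the flipped positions and are diagonal elsewhere, so they commute. The Givens rotation thus factors into at most $2^{q+1}$ Pauli rotations, each of odd physical weight. Lemma 1, applied to the line of data wires, writes each of them as $\mathcal O(q)$ short rotations. ∎

We use two consequences. A layer of disjoint real gates, each on at most three consecutive logical qubits, takes $\mathcal O(1)$ steps: split it into three sublayers so that every gate has a free neighbor. Also, any reordering of $q$ consecutive logical qubits takes $\mathcal O(q)$ steps, by odd–even transposition sort.

## Appendix D: A lookup table with logarithmically many entries per angle

We use the coin-weighing theorem of Lindström and of Cantor and Mills [15, 16]:

> As $N_0\to\infty$, there is a $0/1$ matrix $H$ with $N_0$ columns and $(2+o(1))N_0/\log_2N_0$ rows such that $Hv\ne0$ for every nonzero $v\in\{0,\pm1\}^{N_0}$.

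Let $m$ be a large power of two, and let $s\ge1$. Padding with zero rows, fix such a matrix with $K=2^{m+2}/m$ rows and columns $H_y$ indexed by $y\in\{0,1\}^m$. Note that $m$ divides $K$.

A *query* is a tuple $x=(h,a,r,y)$ of bit strings of lengths $m$, $s$, $\log_2m$ and $m$. There are

$$
N=m\,2^{2m+s}
$$

queries. A *table* $\alpha$ consists of a vector $\alpha_{h,a,r}\in[0,2\pi)^K$ for each $(h,a,r)$. Its entries are

$$
f_\alpha(x)=\cos(\alpha_{h,a,r}\cdot H_y).
$$

We write $\mathbb E_x$ for the uniform average over queries.

**Lemma 4.** *There is a set $\mathcal A$ of at least $e^{N/128}/3$ tables such that $\mathbb E_x|f_\alpha(x)-f_{\alpha'}(x)|>1/8$ for all distinct $\alpha,\alpha'\in\mathcal A$.*

*Proof.* We follow the Riesz-product proof of Rudin's inequality [17]. Let $\alpha$ be uniformly random. For a nonempty set $\mathcal S$ of queries, expand $\prod_{x\in\mathcal S}f_\alpha(x)$ into exponentials. Pick a triple $(h,a,r)$ that occurs in $\mathcal S$. In every exponential, the frequency of $\alpha_{h,a,r}$ is $Hv$ for a nonzero $v\in\{0,\pm1\}^{2^m}$. The product therefore has mean zero.

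For $|u|\le1$ we have $e^{tu}\le\cosh t+u\sinh t$. Hence, for real $t_x$,

$$
\mathbb E_\alpha\exp\Big[\sum_xt_xf_\alpha(x)\Big]\le\prod_x\cosh t_x\le\exp\Big[\sum_xt_x^2/2\Big].
$$

Fix $\alpha'$ and take $t_x=f_{\alpha'}(x)/8$. Markov's inequality gives

$$
\Pr_\alpha\big[\mathbb E_xf_\alpha f_{\alpha'}\ge1/8\big]\le e^{-N/128}. \tag{D1}
$$

The variable $\mathbb E_xf_\alpha^2$ lies in $[0,1]$ and has mean $1/2$, so it is at least $1/4$ with probability at least $1/3$. Choose tables greedily from this event, keeping all mutual inner products below $1/8$. By Eq. (D1), we obtain at least $e^{N/128}/3$ of them. Any two satisfy

$$
\mathbb E_x|f_\alpha-f_{\alpha'}|\ge\mathbb E_x(f_\alpha-f_{\alpha'})f_\alpha>1/8 .\qquad∎
$$

The table is evaluated in a *work area* of $\mathcal O(m+s)$ consecutive logical qubits. It holds registers for $a,r,y$, three $m$-qubit registers $z,z',t$, a scratch register of $s$ qubits, and an answer qubit.

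**Lemma 5.** *For every table $\alpha$ and every $h$, there is a circuit $W_h$ on the work area that maps $|a,r,y\rangle|0\rangle$ to $|a,r,y\rangle|\psi_x\rangle$, with*

$$
\langle\psi_x|\bar Z_{\rm ans}|\psi_x\rangle=f_\alpha(x).
$$

*It takes $\mathcal O\big(2^{m+s}(m+s)/m^2\big)+2^{\mathcal O(m)}(m+s)$ steps.*

*Proof.* Split the rows of $H$ into $K/m$ batches of $m$ rows. For each batch do the following, reordering the qubits as needed.

1. Add to $z$, modulo two, the $m$ entries of $H_y$ in the batch. This permutes the basis states of $2m$ qubits, so it takes $2^{\mathcal O(m)}$ steps.
2. For each $a_0\in\{0,1\}^s$:
   - Compute the flag $[a=a_0]$ with a chain of $s$ gates along the interleaved $a$ and scratch registers.
   - Move the flag along the interleaved $z$ and $z'$ registers to set $z'=[a=a_0]\,z$.
   - Pass $z'$ through $t$ with $2m-1$ layers of adjacent swaps, as in a swap network [21]. Each $z'_i$ meets each $t_{r_0}$ once. When they meet, apply an $R_y$ to $t_{r_0}$ controlled on $z'_i$. Its angle is the component of $\alpha_{h,a_0,r_0}$ for row $i$ of the batch.
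   - Uncompute $z'$ and the scratch register.
3. Undo operation 1.

Each value of $a_0$ takes $\mathcal O(m+s)$ steps. After all batches, qubit $t_{r_0}$ is in the state $R_y(\alpha_{h,a,r_0}\cdot H_y)|0\rangle$. Finally, controlled on $r$, add $t_r$ to the answer qubit. This is a permutation on $\mathcal O(m)$ qubits and gives the stated expectation value. The step count follows from $K/m=2^{m+2}/m^2$. ∎

## Appendix E: Proof of Theorem 2

We must construct $T^{cnT}$ centers with properties (i)–(iii). We use that $T\le L$ and $T\varsigma^2\le c$, with $c$ small and $T$ large.

The first $L\bmod d$ layers get zero centers. They implement $\mathbb 1$ or $V$, followed by local Pauli errors. Since $V$ fixes $|0^n\rangle$ and conjugation by $V$ preserves operator norms, we drop this $V$. The remaining layers form $S=\lfloor L/d\rfloor$ steps.

### 1. Layout

Start from the $\nu n$ terms in Definition 1. Each support is adjacent on the chain to at most $2k$ others, so we can keep $\nu n/(2k+1)$ terms with pairwise non-adjacent supports. Call them $P_i$, with supports $A_i$. Divide them into *signal* terms and *quiet* terms, with at least $\nu'n$ of each kind, where $\nu'=\nu/(6k+3)$.

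The wires in these supports are *probes*, and all other wires are data wires. A run of consecutive probes lies in a single support and so has length at most $k$, as Appendix C requires.

By the Gilbert–Varshamov argument, there is an encoding $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^{6m}$ with $\mathrm{Enc}(0)=0$ and distance greater than $3m/2$. Indeed, a Hamming ball of that radius has at most $2^{0.82\cdot6m}\le2^{5m}$ points. The balls of radius $3m/4$ around the codewords are disjoint.

Pad the work area and divide it into $m$-qubit *chunks*, with the answer in a chunk of its own. Next to it, place a *memory*. This consists of a $6m$-qubit code register for each chunk, and one more code register, the *selector*, for $h$.

Partition the chain into $M=\lfloor n/b\rfloor$ intervals, called *blocks*, with lengths between $b$ and $2b$. Here $b\in\Theta(m+s)$ exceeds $2d$ and is large enough that each block holds a work area and a memory on consecutive data wires. The values of $m$ and $s$ are fixed below.

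### 2. The circuit at the center

For a query $x=(h,a,r,y)$, let $|x\rangle_{\rm enc}$ be the following state of the data wires of a block. The selector holds $\mathrm{Enc}(h)$, the other code registers hold the encoded chunks of $(a,r,y,0)$, and everything else is zero.

An *exchange* between a code register and its chunk is the involution

$$
\big(\mathrm{Enc}(v)\oplus e,\ v'\big)\longmapsto\big(\mathrm{Enc}(v')\oplus e,\ v\big),\qquad|e|\le3m/4, \tag{E1}
$$

extended by the identity on all other strings. Let $\Pi_{h_0}$ exchange every chunk, controlled on the selector being within distance $3m/4$ of $\mathrm{Enc}(h_0)$. Each controlled exchange is a permutation on $13m$ logical qubits, so Lemma 3 applies after reordering.

Given one table per block, all blocks run the following stages simultaneously.

1. **Preparation.** Map zero to $N^{-1/2}\sum_x|x\rangle_{\rm enc}$. This state is a product over code registers, so one real gate on each suffices.
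2. **Lookup.** For each $h_0\in\{0,1\}^m$, apply $\Pi_{h_0}$, then $W_{h_0}$, then $\Pi_{h_0}$. We call the execution of $W_{h_0}$ *epoch $h_0$*. After the last of these, exchange the answer chunk unconditionally.
3. **Readout.** For each signal term whose leftmost wire $j$ lies in the block, apply
$$
\exp\big[-i\pi(\mathbb 1-\bar Z_{\rm ans})X_j/4\big]. \tag{E2}
$$
We say that such a term *belongs* to the block.
4. **Basis change.** Idle until the last step. In that step apply single-wire quarter turns on the probes, with product $B$, such that $B^\dagger P_iB=\pm Z_{A_i}$ for all $i$.

The gate (E2) is a CNOT from the answer qubit to wire $j$, times a phase gate on the answer qubit. It is also a product of quarter turns about $X_j$ and $\bar Z_{\rm ans}X_j$, both of odd weight. Apply Lemma 1 to the line formed by the block's data wires and $j$. This writes the gate as $\mathcal O(b)$ Clifford short rotations that act on no other probe.

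We pad with idle steps so that the schedule is independent of the tables and all epochs have equal length. By *service time* we mean everything up to the end of the readout, except the epochs.

We now fix $m$ and $s$. By Lemmas 3 and 5, there is a constant $C_1\ge2$ such that the service time, together with the second term of Lemma 5 summed over all epochs, takes at most $2^{C_1m}(m+s)^{\mathcal O(1)}$ layers. Let $m$ be the largest power of two with $2^{C_1m}\le\sqrt T$. Then $m\in\Theta(\log T)$, and these parts take at most $T^{2/3}$ layers for every $s\le\log_2T$.

For such $s$, the rest of the epochs takes at most $C_22^{2m+s}/m$ layers in total, for a constant $C_2\ge1$. Let $s$ be the largest integer for which this expression is at most $T/4$. Then $1\le s\le\log_2T$, and the readout ends by layer $T/2$. Moreover,

$$
N\ge\frac{m^2T}{8C_2},\qquad b\in\Theta(m),\qquad M\in\Theta(n/m). \tag{E3}
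$$

The hypothesis $T\le2^{cn}$ ensures $b\le n$. Each block has $\mathcal O(1)$ code registers.

### 3. Robustness of a block

Say that a fault is *near* a set of wires if it is within distance $d$ of them. For a given block, let $\mathcal G$ be the event that:

- (a) no fault occurs near the block during service time;
- (b) in the first $T$ layers, at most $3m/[4(2d+1)]$ faults occur near each code register;
- (c) in the first $T$ layers, no fault occurs near the answer qubit.

Let $\mathcal G_h$ be the event that no fault occurs near the block during epoch $h$.

**Lemma 6.** *We have $\Pr[\mathcal G^c]+\max_h\Pr[\mathcal G_h^c]\le1/128$.*

*Suppose the preparation stage outputs $\sum_xg_x|x\rangle_{\rm enc}$, where all queries in the sum share the same $h$. Measure the memory and the answer qubit, and decode the memory. Do this either just before the readout, or between steps after the readout and no later than layer $T$.*

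*On $\mathcal G$, the selector decodes to $h$. On $\mathcal G\cap\mathcal G_h$, the decoded query is $x$ with probability $|g_x|^2$, and the conditional mean of $\bar Z_{\rm ans}$ is $f_\alpha(x)$.*

*Proof.* Each fault has probability at most $c/(4T)$. By a union bound, (a) fails with probability $\mathcal O(mT^{-1/3})$, and (c) fails with probability $\mathcal O(c)$. The expected number of faults counted in (b) is $\mathcal O(cm)$ per register, so (b) fails with probability $\mathcal O(c)$ by Markov's inequality. An epoch lasts at most $T2^{-m}$ layers, so $\mathcal G_h$ fails with probability $\mathcal O(m2^{-m})$. This proves the first claim for small $c$ and large $T$.

Fix a fault pattern in $\mathcal G$. By (a), all exchanges are exact. The epochs act only on the work area, so outside service time the memory receives only Pauli errors. On logical basis states, these act as signs and fixed bit flips. Each fault flips at most $2d+1$ logical bits, and the exchange (E1) preserves the error string $e$.

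By (b), each code register is therefore supported on strings $\mathrm{Enc}(v)\oplus e$, with $|e|\le3m/4$ and $e$ fixed by the faults so far. In particular, the selector always decodes to $h$, and $\Pi_{h_0}$ acts trivially for $h_0\ne h$.

Until the first $\Pi_h$, the memory does not interact with the work area. That gate thus puts the logical qubits of the work area in the pure state $\sum_x\pm g_x|a,r,y\rangle|0\rangle$, whatever the earlier epochs did to them. On $\mathcal G_h$, the circuit $W_h$ then runs exactly, and Lemma 5 gives the stated distribution.

The second $\Pi_h$ returns the result to the memory. Later signs and bit flips do not change its decoded distribution. The final exchange moves the answer to the answer qubit, where (c) protects it. The readout commutes with all the measured operators, and $B$ acts only on probes. ∎

### 4. The family of centers

Each word in $\mathcal A^M$ assigns a table to each block and so defines a center. Let $\delta=\nu'/4$. A word agrees in more than $\delta M$ positions with at most $2^M|\mathcal A|^{(1-\delta)M}$ words. Greedy selection gives at least $2^{-M}|\mathcal A|^{\delta M}$ words, any two of which agree in at most $\delta M$ positions. These form our family. By Lemma 4 and Eq. (E3), the logarithm of its size is

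$$
\Omega(MN)=\Omega(nmT)=\Omega(nT\log T).
$$

At most $2b$ signal terms belong to any block. For two members of the family, the blocks with equal tables thus account for at most $2b\delta M\le\nu'n/2$ signal terms. Hence **at least $\nu'n/2$ signal terms belong to blocks with different tables**.

At most $3k(2d+1)L$ rotations are near a given set of $k$ or fewer wires. The damping that their faults cause is therefore a factor no smaller than

$$
\lambda=\exp\big[-3k(2d+1)L\varsigma^2/2\big].
$$

### 5. Proof of (i)

Fix a quiet term with support $A$. For each $j\in A$, choose two distinct steps among the first $S-1$. Let $J$ select the last rotation on wire $j$ in each chosen step. Then $|J|=2|A|$ and $J!=1$. In the Heisenberg picture, each derivative inserts $\frac i2[X_j,\cdot\,]$ at the end of its step.

No step acts on $A$, except for the single-wire gates in $B$. A term of $O$ that is trivial on some $j\in A$ thus stays trivial there, and an insertion annihilates it. By maximality, all remaining terms have support exactly $A$. After conjugation by $B$, only the errors and the insertions affect them.

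The two insertions on a wire annihilate $X$ and return $Y$ or $Z$ to itself, up to sign. On $|0^n\rangle$ only $Z_A$ contributes, and it comes from the chosen quiet term. Each fault near $A$ contributes a fixed sign, and other faults have no effect. Hence $|\mathbb E\,\partial^J\mathcal L|\ge\lambda$.

Different quiet terms give different multi-indices, so Eq. (A1) yields

$$
\mathrm{Var}[\mathcal L]\ge\lambda^2\sum_{i\ \rm quiet}\Big[\binom{S-1}{2}\varsigma^4\Big]^{|A_i|}.
$$

There are at least $\nu'n$ quiet terms, $1\le|A_i|\le k$, and $S\in\Theta(L)$. This proves (i).

### 6. Proof of (ii)

Fix two members $\gamma,\gamma'$. In each block where their tables $\alpha,\alpha'$ differ, Lemma 4 provides a query $x$ with $|f_\alpha(x)-f_{\alpha'}(x)|>1/8$. In the other blocks choose any query. Let $|\psi\rangle$ be the state of the data wires that the ideal preparation stage maps to the product of the chosen $|x\rangle_{\rm enc}$.

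For signs $\eta_i$ to be fixed later, define the input states

$$
\rho_\pm=|\psi\rangle\langle\psi|\otimes\bigotimes_{i\ \rm signal}\frac{\mathbb 1\pm\eta_iZ_{A_i}}{2^{|A_i|}}\otimes\bigotimes_{i\ \rm quiet}\frac{\mathbb 1}{2^{|A_i|}} .
$$

First average over the faults after the readout. This maps each term $Q$ of $O$ to $\lambda_QB^\dagger QB$, where $\lambda_Q\in[\lambda,1]$ does not depend on the tables. The resulting observable $O'$ has the same supports as $O$. Its coefficient $o_i'$ on $Z_{A_i}$ satisfies $|o'_i|\ge\lambda$.

Now fix the pattern $F$ of earlier faults. The readout steps are Clifford, so we can move their errors to the end of the readout. The circuit up to that point then has the form

$$
U_F=E\,\Gamma\,(D_F\otimes E').
$$

Here $E$ is a Pauli string, $\Gamma$ is the product of the gates (E2), $D_F$ is a unitary on the data wires, and $E'$ is a Pauli string on the probes.

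For a term $Q$ of $O'$, the operator $U_F^\dagger QU_F$ is a data operator tensored with a Pauli string $Q'$ on the probes. The probes are only targets of CNOTs. Up to a phase, $Q'$ therefore differs from the probe part of $Q$ only by factors of $X$, and it does not differ at all if $Q$ is trivial on the data wires.

The expectation values in $\rho_+$ and $\rho_-$ can differ only if $Q'$ is a nonempty product of signal strings $Z_{A_i}$. In that case $Q$ has the letter $Y$ or $Z$ on every wire of some $A_i$. By maximality its support is exactly $A_i$. It is then trivial on the data wires, so $Q=Z_{A_i}$.

For this string, $\Gamma^\dagger Z_{A_i}\Gamma=\bar Z_{\rm ans}Z_{A_i}$, with the answer qubit of the block to which term $i$ belongs. It follows that

$$
\tfrac12\mathrm{Tr}\big[(\rho_+-\rho_-)\tau_\gamma(O)\big]=\sum_{i\ \rm signal}\eta_i\,o_i'\,\mu_i(\gamma), \tag{E4}
$$

where

$$
\mu_i(\gamma)=\mathbb E_F\big[\chi_i(F)\,\langle\psi|D_F^\dagger\bar Z_{\rm ans}D_F|\psi\rangle\big]
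$$

and $\chi_i(F)=\pm1$ is the sign produced by $E$ and $E'$.

The probability of a fault near $A_i$ in the first $T$ layers is $\mathcal O(c)$, which we make at most $1/128$. Suppose there is no such fault, and that $\mathcal G\cap\mathcal G_h$ holds in the block of term $i$. Then $\chi_i(F)=1$, because that block's readout is exact and no other readout acts on $A_i$. By Lemma 6, the quantity averaged in $\mu_i$ equals $f_\alpha(x)$.

This event has probability at least $1-1/64$, and the averaged quantity always lies in $[-1,1]$. Thus $|\mu_i(\gamma)-f_\alpha(x)|\le1/32$, and likewise for $\gamma'$. For at least $\nu'n/2$ signal terms we therefore have $|\mu_i(\gamma)-\mu_i(\gamma')|\ge1/16$.

Subtract Eq. (E4) for $\gamma$ and $\gamma'$, and choose the $\eta_i$ to make every summand nonnegative. Since $\|\rho_+-\rho_-\|_1\le2$,

$$
\Delta_{\gamma,\gamma'}\ge\sum_{i\ \rm signal}|o_i'|\,|\mu_i(\gamma)-\mu_i(\gamma')|\ge\frac{\lambda\nu'n}{32}.
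$$

This proves (ii).

### 7. Proof of (iii)

Now $T=L$ and the input is $|0^n\rangle$. Measure all wires at the end, and record the decoded query and the answer of each block.

On $\mathcal G$, branches with different $h$ have different decoded selectors, so they do not interfere. By Lemma 6, the record of a block is within total variation distance $1/128$ of the ideal one, in which $x$ is uniform and the answer has conditional mean $f_\alpha(x)$. For different tables, the ideal records are at distance $\frac12\mathbb E_x|f_\alpha-f_{\alpha'}|>1/16$. The actual records are thus at distance at least $1/32$, and their Bhattacharyya coefficient is at most $(1-2^{-10})^{1/2}$.

For fixed faults, the circuit is a tensor product over blocks. Each factor depends only on the faults near its block. Since $b>2d$, the records of the even-numbered blocks are independent, as are those of the odd-numbered blocks. One of these two classes contains at least $M/4$ blocks with different tables.

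Bhattacharyya coefficients multiply over independent factors, and total variation distance is at least one minus the coefficient. The distance is therefore at least

$$
1-(1-2^{-10})^{M/8}=1-e^{-\Omega(n/\log L)} .
$$

This proves (iii) and completes the proof of Theorem 2. ∎

## Appendix F: Proof of Theorem 3

We bound the size of a separated family by discretizing first moments. As in Theorem 1 of Ref. [1], an averaged rotation depends only on $a=\mathbb E\cos\theta$ and $b=\mathbb E\sin\theta$. Its action on an operator $Q$ is

$$
Q\longmapsto\tfrac12(Q+\sigma Q\sigma)+\tfrac a2(Q-\sigma Q\sigma)+\tfrac{ib}2[\sigma,Q].
$$

This map contracts the operator norm. Changing each of $a$ and $b$ by at most $\delta$ changes its output by at most $2\delta\|Q\|_\infty$.

Divide $[-1,1]$ into $\lceil2/\delta\rceil$ intervals of length at most $\delta$. Classify initializations by the intervals that contain their $6nL$ moments. There are at most $\lceil2/\delta\rceil^{6nL}$ classes. To compare two initializations in the same class, replace their averaged gates one at a time.

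For (i), a Heisenberg-evolved term of $O$ stays within distance $L$ of its support. It meets at most $3Lk(2L+1)\le9kL^2$ rotations, so

$$
\Delta_{\gamma,\gamma'}\le18kL^2\delta\,|O|
$$

within a class. With $\delta=\varepsilon/(19kL^2)$, each class contains at most one member of the family.

For (ii), apply the same replacement to an arbitrary observable of norm one and to all $3nL$ rotations. By duality, $\frac12\|\rho_\gamma-\rho_{\gamma'}\|_1\le3nL\delta$ within a class. Taking $\delta=2\varepsilon/(7nL)$ gives the second bound. ∎
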